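# A Short Soundness Proof for Orienting Triple Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery usually finds the edges of a graph first and orients them afterwards. This order breaks down for xor-type relations, where the distribution need not determine the edges. Marx, Gretton and Mooij gave an orientation rule for this setting and proved it sound under the causal Markov condition. We give a shorter proof. After fixing a causal order, one independence statement locates the middle node in that order, and its location determines the required arrows. The proof needs neither a collider theorem nor graphoid axioms, and it covers interactions among any number of nodes. As a supplement, we show that the accompanying result on Markov blanket discovery fails as stated, and we prove a corrected version.

## 1 INTRODUCTION

We consider the problem of learning a causal graph $G$ from the independencies of a distribution $P$. The causal Markov condition turns separations in $G$ into independencies in $P$, and most algorithms also assume the converse, called faithfulness (Spirtes et al., 2000). A noisy xor of two fair coins violates the converse. Its three variables are pairwise independent, and any one of them could be the effect of the other two.

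Marx et al. (2021) showed that additional variables can resolve this ambiguity. Their orientation rule takes a node $Y$ that is associated to two sets $\mathbf X$ and $\mathbf Z$, each with one or two nodes, and tests whether all these nodes are parents of $Y$. Their main result, Theorem 2, says that the rule is sound. Its proof first establishes that every associated triple contains a collider, and then goes through the possible ancestral relations between $Y$ and the two sets.

In this work, we prove the full theorem without that analysis. We fix notation in Section 2, and recall associations and earlier work in Section 3. In Section 4, we state the theorem and compare the two proofs. Section 5, on which the main result does not depend, revisits the Markov blanket algorithm of Marx et al. Complete proofs are in Supplementary Material S.2.

## 2 DAGS AND CAUSAL ORDERS

This section collects our notation and the one standard fact behind the soundness proof.

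### 2.1 Graphs and Separation

Let $G$ be a directed acyclic graph (DAG) on a finite set $\mathbf V$ of random variables with joint distribution $P$. We write $A\perp_P B\mid\mathbf S$ for conditional independence, and $\mathbf X\to Y$ if every node of $\mathbf X$ is a parent of $Y$. The *Markov blanket* $\mathrm{MB}(T)$ consists of the parents and children of $T$ and the other parents of its children.

An inner node of a path is a *collider* if both of its edges on the path point to it, and a *non-collider* otherwise. A set $\mathbf S$ *blocks* a path if some non-collider lies in $\mathbf S$ or some collider has no descendant in $\mathbf S$. Here every node counts as its own descendant. Two sets of nodes are *$d$-separated* by $\mathbf S$ if $\mathbf S$ blocks all paths between them. The *causal Markov condition* (CMC) requires each such separation to hold as a conditional independence in $P$.

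### 2.2 Conditioning on the Past

Since $G$ is acyclic, we can fix a *causal order*, that is, a total order $<$ on $\mathbf V$ in which every edge points from an earlier to a later node. Let $\mathrm{Pre}(B):=\{A: A<B\}$.

**Lemma 1.** *Assume CMC and let $A<B$. If $A\not\perp_P B\mid \mathrm{Pre}(B)\setminus\{A\}$, then $A\to B$.*

This is the pairwise form of the classical ordered Markov property (see Pearl, 1988; Lauritzen et al., 1990). For completeness, we derive it from the definition of $d$-separation in Supplementary Material S.2.

## 3 ASSOCIATIONS

We first introduce the dependencies to which the rule applies, and then review related work.

### 3.1 Xor-Type Dependencies

**Definition 1 (Association).** A node $Y$ is *associated* to a non-empty set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$ if, for every $X\in\mathbf X$,
$$X\not\perp_P Y\mid\mathbf S\qquad\text{whenever}\quad \mathbf X\setminus\{X\}\subseteq\mathbf S\subseteq\mathbf V\setminus\{X,Y\}.$$

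The notions of Marx et al. (2021, Definition 6) are special cases. A *1-association* is an association to a single node. A *2-association* is an association to $\{X_1,X_2\}$ for which, in addition, $X_1$ and $X_2$ are dependent given every set of other nodes that contains $Y$. It is *strict* if $Y$ is 1-associated to neither $X_1$ nor $X_2$. Hourican et al. (2026) point out that strictness also admits a weaker reading. All our results remain valid if "neither" is replaced by "not both".

**Example 1.** Let $G$ be $X_1\to X_2\leftarrow Y$, where $X_1$ and $Y$ are independent fair coins and $X_2:=X_1\oplus Y\oplus E$. Here $\oplus$ is addition modulo two, and $E$ is independent binary noise with $0<P(E=1)<\frac12$. Then $Y$ is strictly 2-associated to $\{X_1,X_2\}$, although it is adjacent only to $X_2$.

Thus an association does not tell us which edges are present. Notice, however, that $Y$ is adjacent to the *last* node of the set in the causal order. We will see that this always holds.

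### 3.2 Related Work

For singletons $\mathbf X$ and $\mathbf Z$, the rule is the classical collider test of Spirtes et al. (2000). Ramsey et al. (2006, Theorem 1) prove a conservative version of this test correct by separating two non-adjacent nodes with the parents of one of them. In their setting, the adjacencies are already known.

The closest work is the proof of Marx et al. (2021, Supplement S.3), the only earlier proof for sets that we know of. We keep its opening idea, which is to pick a node of $\mathbf X\cup\mathbf Z$ that is not an ancestor of any other node in this set.

Testing an edge given all other predecessors is the basis of permutation algorithms (Raskutti and Uhler, 2018). Marx et al. discuss this construction on an example in their Supplement S.2, but do not use it to prove soundness. Hourican et al. (2026) use it to enumerate the graphs compatible with weaker faithfulness. Lee et al. (2026) study higher-order dependencies for Markov blanket discovery, and Definition 1 is essentially their inter-association, taken over all remaining variables. Our contribution is the short derivation of the rule from these known ingredients.

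## 4 ORIENTATION

We now state the rule of Marx et al. (2021, Definition 8), allowing arbitrary associations.

**Definition 2 (Orientation Rule).** Let $Y$ be associated to each of two disjoint sets $\mathbf X$ and $\mathbf Z$, and suppose that $G$ has no edge between these sets. Call $\mathbf S$ *admissible* for a pair $(X,Z)\in\mathbf X\times\mathbf Z$ if
$$(\mathbf X\cup\mathbf Z)\setminus\{X,Z\}\subseteq\mathbf S\subseteq\mathbf V\setminus\{X,Z\}.$$

i) If every pair is dependent given each of its admissible sets that contains $Y$, conclude that $\mathbf X\to Y\leftarrow\mathbf Z$.

ii) If every pair is dependent given each of its admissible sets that omits $Y$, conclude that $G$ has a path $\langle X,Y,Z\rangle$, with $X\in\mathbf X$ and $Z\in\mathbf Z$, on which $Y$ is a non-collider.

**Theorem 1.** *Under CMC, every conclusion of the rule in Definition 2 is true in $G$.*

The original rule requires 1-associations or strict 2-associations, and uses part ii) only when part i) does not apply. Hence, Theorem 1 contains Theorem 2 of Marx et al. in full.

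The idea of the proof is to take the last node of $\mathbf X$ and the last node of $\mathbf Z$, and to condition on the past of the later one. This makes the two nodes independent. The premise of i) therefore forces $Y$ out of this past, and the premise of ii) forces it in. Lemma 1 then supplies the arrows.

Marx et al. also introduce *2-orientation faithfulness*. For a triple $(\mathbf X,Y,\mathbf Z)$ as in their rule, it requires the premise of i) if $\mathbf X\to Y\leftarrow\mathbf Z$, and the premise of ii) otherwise. Their Corollary 1 carries over directly.

**Corollary 1.** *Under CMC, this requirement fails for a triple as in Definition 2 if and only if neither premise holds.*

### 4.1 Comparison with the Original Proof

The original proof conditions on the parents of a chosen node and enlarges this set by weak union. To add $Y$ as well, it has to show that $Y$ is a non-descendant of that node. For this purpose, it distinguishes whether $Y$ descends from all, none or only some of the nodes in $\mathbf X\cup\mathbf Z$. The last case needs a further proof by contradiction, which treats sets of size one and two separately. For size two, it invokes the collider theorem (their Theorem 1) and examines the three possible colliders.

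In a total order, this analysis is unnecessary. Either $Y$ is already in the conditioning set, or it comes after all of $\mathbf X\cup\mathbf Z$. Our only auxiliary fact, Lemma 1, takes the place of the local Markov property and weak union, both of which the original proof assumes as known. We never use the sizes of the sets, strictness, or the dependence between the two members of a 2-association. We also exhibit the path in ii), whereas the original argument excludes $\mathbf X\to Y\leftarrow\mathbf Z$ and leaves the existence of the path implicit.

## 5 MARKOV BLANKETS

As an application of their framework, Marx et al. modify the Grow and Shrink (GS) algorithm (Margaritis and Thrun, 2000). For a target $T$, it starts with $\mathbf S=\emptyset$ and returns $\mathbf S$ after two phases.

1. *Grow.* As long as possible, add a node $A\notin\mathbf S\cup\{T\}$ that is dependent on $T$ given $\mathbf S$, or given $\mathbf S\cup\{B\}$ for some $B\notin\{A,T\}$.
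2. *Shrink.* As long as possible, remove a node $A\in\mathbf S$ with $T\perp_P A\mid\mathbf S\setminus\{A\}$.

Their Theorem 3 asserts that the output is $\mathrm{MB}(T)$ under CMC and two more conditions:

- *2-adjacency faithfulness.* If $A$ and $B$ are adjacent, then $A$ is 1- or strictly 2-associated to a subset of $\mathrm{MB}(A)$ that contains $B$.
- *Their Assumption 1.* If $Y$ is 1- or strictly 2-associated to each of two disjoint sets with $\mathbf X\to Y\leftarrow\mathbf Z$, then the premise of i) holds. Edges between the sets are allowed here.

These conditions do not suffice when two interactions share a parent.

**Example 2.** Let $T,W,Z$ be independent fair coins, and let $G$ consist of the three edges from these nodes to the four-valued node
$$Y:=(T\oplus W\oplus E_1,\; Z\oplus W\oplus E_2).$$
The unobserved noise bits $E_1,E_2$ are independent of each other and of the coins, and equal one with probability $q\in(0,\frac12)$. All three conditions hold, as we verify in Supplementary Material S.1. However, $T\perp_P Z\mid\{W,Y\}$, so the shrink phase cannot stop at $\mathrm{MB}(T)=\{W,Y,Z\}$.

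The published proof applies Assumption 1 without checking that the sets supporting $T\to Y$ and $Z\to Y$ are disjoint sets of parents. In Example 2, they are $\{T,W\}$ and $\{Z,W\}$. The following condition states what that step needs.

**Assumption A.** Whenever $T\to Y\leftarrow Z$ with $T$ and $Z$ non-adjacent, $Y$ is 1- or 2-associated to sets $\mathbf X\ni T$ and $\mathbf Z\ni Z$, not necessarily disjoint, such that
$$T\not\perp_P Z\mid\mathbf S\qquad\text{whenever}\quad(\{Y\}\cup\mathbf X\cup\mathbf Z)\setminus\{T,Z\}\subseteq\mathbf S\subseteq\mathbf V\setminus\{T,Z\}.$$

Faithfulness implies this assumption, with singletons for $\mathbf X$ and $\mathbf Z$. It also holds in Example 1, with both sets equal to the pair of parents.

**Theorem 2.** *Under CMC, 2-adjacency faithfulness and Assumption A, the modified GS algorithm returns $\mathrm{MB}(T)$.*

## 6 CONCLUSION

We derived the soundness of the orientation rule of Marx et al. (2021) directly from the ordered Markov property. The argument replaces their collider theorem and their analysis of ancestral relations by the position of one node in a causal order, and it applies unchanged to associations of any size. We also corrected the assumption under which their modified GS algorithm finds the Markov blanket.

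Like the original theorem, ours assumes that there is no edge between the two sets. When this premise can be verified from the distribution is a question for future work.

## References

A. P. Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society, Series B*, 41(1):1–31, 1979.

C. Hourican, K. Park, and R. Quax. Operationalising weaker faithfulness: Recovery, ambiguity and computational limits. arXiv:2610.31724, 2026.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

L. K. Lee, R. Krishnamoorthy, and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. In *UAI*, 2026. arXiv:2607.26357.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. In *Advances in Neural Information Processing Systems 12*, 2000.

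A. Marx, A. Gretton, and J. M. Mooij. A weaker faithfulness assumption based on triple interactions. In *UAI*, PMLR 161:451–460, 2021. arXiv:2010.14265.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *UAI*, 2006. arXiv:1206.6843.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7(1):e183, 2018.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

## SUPPLEMENTARY MATERIAL

### S.1 Example 2 in Detail

Write $y=(y_1,y_2)$, $f(0)=1-q$ and $f(1)=q$. Then
$$P(t,w,z,y)=\tfrac18\,f(t\oplus w\oplus y_1)\,f(z\oplus w\oplus y_2).\tag{1}$$
This distribution factorizes according to $G$, which implies CMC (Lauritzen et al., 1990). For fixed $w$ and $y$, it is a function of $t$ times a function of $z$. Hence, $T\perp_P Z\mid\{W,Y\}$.

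Summing over $z$ gives
$$P(t,w,y)=\tfrac18\,f(t\oplus w\oplus y_1),\tag{2}$$
so any two of $T,W,Y$ are independent. By symmetry, the same holds for $Z,W,Y$, and $T$ and $Z$ are independent by construction. There are thus no 1-associations, and every 2-association is strict. Assumption 1 of Marx et al. holds vacuously, because a node and two disjoint pairs would require five nodes.

To check 2-adjacency faithfulness, fix $z$, $y_2$ and one of the three bits $t,w,y_1$. View (1) or (2) as a $2\times2$ table in the other two bits. The last factor of (1) now depends at most on $w$, so it cancels in the cross-product ratio of the table. In both cases, this ratio is
$$\left(\frac{1-q}{q}\right)^{\pm2}\neq1.$$
Hence, any two of $T,W,Y$ are dependent given the third, with or without $Z$. Each node of $\{T,W,Y\}$ is therefore strictly 2-associated to the other two, and likewise for $\{Z,W,Y\}$. Every edge lies in one of these triples. Each triple consists of a node and two of its parents, so its members lie in each other's Markov blankets. This proves 2-adjacency faithfulness.

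Finally, (1) also factorizes according to the DAG with edges $W\to T\leftarrow Y$ and $W\to Z\leftarrow Y$. By the same arguments, this DAG satisfies all three conditions, but in it $\mathrm{MB}(T)=\{W,Y\}$. Thus no algorithm can identify the Markov blanket under these conditions alone.

### S.2 Proofs

**Lemma 1.** *Assume CMC and let $A<B$. If $A\not\perp_P B\mid \mathrm{Pre}(B)\setminus\{A\}$, then $A\to B$.*

**Proof.** Suppose that $A\to B$ is not in $G$. By CMC, it suffices to show that $\mathbf S:=\mathrm{Pre}(B)\setminus\{A\}$ blocks every path from $A$ to $B$. If the path visits a node later than $B$, then its latest node is a collider with no descendant in $\mathbf S$. Otherwise, the neighbour of $B$ on the path is a parent of $B$. It differs from $A$, so it is a non-collider in $\mathbf S$. $\square$

**Theorem 1.** *Under CMC, every conclusion of the rule in Definition 2 is true in $G$.*

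**Proof.** Let $X$ and $Z$ be the last nodes of $\mathbf X$ and $\mathbf Z$ in the causal order. By symmetry, assume $X<Z$. We have
$$X<Y\ \Rightarrow\ \mathbf X\to Y,\qquad\qquad Y<X\ \Rightarrow\ Y\to X.\tag{3}$$
Indeed, in the first case $\mathrm{Pre}(Y)$ contains $\mathbf X$, and in the second case $\mathrm{Pre}(X)$ contains $\mathbf X\setminus\{X\}$. So the association of $Y$ to $\mathbf X$ gives the dependence that Lemma 1 requires for each claimed edge. The same implications hold for $Z$ and $\mathbf Z$.

Since $X$ and $Z$ are not adjacent, Lemma 1 also gives
$$X\perp_P Z\mid\mathbf S,\qquad\text{where }\mathbf S:=\mathrm{Pre}(Z)\setminus\{X\}.$$
This set is admissible, because $Z$ is the last node of $\mathbf X\cup\mathbf Z$.

i) The premise forces $Y\notin\mathbf S$. Hence $X<Z<Y$, and (3) gives $\mathbf X\to Y\leftarrow\mathbf Z$.

ii) The premise forces $Y\in\mathbf S$. Hence $Y<Z$, and (3) gives $Y\to Z$. By (3), $X$ is adjacent to $Y$, so $\langle X,Y,Z\rangle$ is a path on which $Y$ is a non-collider. $\square$

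**Corollary 1.** *Under CMC, the requirement of 2-orientation faithfulness fails for a triple as in Definition 2 if and only if neither premise holds.*

**Proof.** The requirement always demands one of the two premises. By Theorem 1, any premise that holds is the one demanded. $\square$

**Theorem 2.** *Under CMC, 2-adjacency faithfulness and Assumption A, the modified GS algorithm returns $\mathrm{MB}(T)$.*

**Proof.** As in Margaritis and Thrun (2000) and Marx et al. (2021), we treat the phases in turn. Call $\mathbf R\subseteq\mathbf V\setminus\{T,A\}$ a *witness* for $A$ if $T$ and $A$ are dependent given every subset of $\mathbf V\setminus\{T,A\}$ that contains $\mathbf R$.

*Grow phase.* When this phase stops, $\mathbf S$ contains every node that has a witness with at most one element outside $\mathbf S$. A node that occurs together with $T$ in a 1- or 2-association has a witness of size at most one, so it lies in $\mathbf S$. By 2-adjacency faithfulness, this covers all parents and children of $T$.

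Any other $Z\in\mathrm{MB}(T)$ is non-adjacent to $T$ and shares a child $Y$ with it. Assumption A provides the witness $(\{Y\}\cup\mathbf X\cup\mathbf Z)\setminus\{T,Z\}$. The nodes of $(\{Y\}\cup\mathbf X)\setminus\{T\}$ lie in $\mathbf S$ by the previous paragraph, and $|\mathbf Z\setminus\{Z\}|\le1$. Hence $Z\in\mathbf S$. So every node of $\mathrm{MB}(T)$ has a witness and lies in $\mathbf S$.

*Shrink phase.* Every set $\mathbf S$ with $\mathrm{MB}(T)\subseteq\mathbf S\subseteq\mathbf V\setminus\{T\}$ satisfies
$$T\perp_P\mathbf Q\mid\mathbf S,\qquad\text{where }\mathbf Q:=\mathbf V\setminus(\mathbf S\cup\{T\}).\tag{4}$$
This follows from CMC, since on any path from $T$ to $\mathbf Q$, the first or second node after $T$ is a non-collider in $\mathrm{MB}(T)$.

Suppose that $A$ is removed from such a set, so that $T\perp_P A\mid\mathbf S\setminus\{A\}$. We apply two standard properties of conditional independence (Dawid, 1979; Pearl, 1988). Contraction with (4) gives $T\perp_P\mathbf Q\cup\{A\}\mid\mathbf S\setminus\{A\}$, and weak union then gives $T\perp_P A\mid\mathbf V\setminus\{T,A\}$. Thus $A$ has no witness and is not in $\mathrm{MB}(T)$. It follows that $\mathrm{MB}(T)\subseteq\mathbf S$ throughout the phase.

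Conversely, every $A\in\mathbf S\setminus\mathrm{MB}(T)$ can be removed, by (4) applied to $\mathbf S\setminus\{A\}$. The algorithm therefore stops at $\mathbf S=\mathrm{MB}(T)$. $\square$
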